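# Memory–Regret Tradeoffs for Risk-Averse Learning with Varying Risk Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A learner that returns to an earlier risk level can reuse what it learned there only if it has stored it. This paper quantifies that effect for online convex optimization of the Conditional Value-at-Risk (CVaR) with first-order feedback. We assume bounded Lipschitz costs, risk levels bounded away from zero, and a dimension $d$ at least a constant times $\log T$, where $T$ is the horizon. For a static cost, one sample per round, and every risk-level schedule known in advance, the minimax dynamic regret with $Md$ bits of memory equals the cost of an offline paging problem with cache size $M$, up to logarithmic factors in regret and memory. We also determine, up to logarithmic factors, the worst-case one-sample regret for all budgets on function variation $V_f$, risk-level variation $V_\alpha$, and memory $M\gtrsim\log T$. With near-linear memory and $1\le V_\alpha+V_f\le T$, the rate $T^{2/3}(V_\alpha+V_f)^{1/3}$ of Wang, Wang and Johansson is optimal for one-sample learners. For a static cost and $1\le V_\alpha\le T$, more memory lowers it to $T^{2/3}(V_\alpha/M)^{1/3}$, then to $T/M^2$, and finally to $T^{3/5}$.

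**Index Terms**—Dynamic regret, Lower bounds, Memory constraints, Online convex optimization, Paging, Risk-averse learning

## I. Introduction

In risk-averse online optimization, a learner repeatedly selects a decision and is judged by the upper tail of its random cost. CVaR is a standard measure of this tail [2]. The tail probability, or risk level, may change with operating conditions. Wang, Wang and Johansson [1] introduced the risk-level variation $V_\alpha$ to measure such changes, alongside the function variation $V_f$ of [3]. Their first-order algorithm keeps one iterate. With about $T^{2/3}$ samples per round, its dynamic regret is $\tilde{\mathcal O}(T^{2/3}(V_\alpha+V_f)^{1/3})$. They give no lower bound.

The two variations enter this bound symmetrically, although they are different in kind. A change in the cost is hidden and makes old information obsolete. A change in the risk level is known to the learner and leaves old information valid. A learner that pays for $V_\alpha$ and $V_f$ at the same rate may therefore be paying for what it has forgotten. This suggests asking how far the bound can be improved with a given amount of memory.

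Memory lower bounds are known for high-accuracy convex optimization [4], [5] and for prediction with experts [6]. The closest result in spirit is [7], which shows that continual PAC learning needs memory linear in the number of tasks. In our setting, all tasks come from one cost function, neighbouring tasks share approximate solutions, and a forgotten task can be relearned at a price in regret. Contextual methods run a separate learner on each cell of a context space [8]–[10], but do not restrict memory. We know of no earlier memory–regret tradeoff for varying risk levels.

This work shows that the tradeoff is governed by paging. Intervals of risk levels act as pages, and learning a page to accuracy $\epsilon$ costs regret $1/\epsilon$. Our contributions are as follows, with the lower bounds requiring dimension at least logarithmic in the total number of samples.

1. For every schedule of risk levels, the regret of any learner with $\mathcal O(Md)$ bits is bounded below by a paging cost (Theorem 1). The hard costs satisfy the regularity assumptions of [1].
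2. For a static cost and one sample per round, this bound is attained for every known schedule, up to logarithmic factors in regret and memory (Theorem 2).
3. For one sample per round, we find the worst-case rate in $(T,V_f,V_\alpha,M)$ and attain it with an explicit online algorithm (Theorem 3). With more samples we prove a lower bound, which we do not claim to be tight.

Several ingredients are borrowed. Gradient descent on the variational form of CVaR appears in [11], [12]. The use of concavity in a parameter to approximate solution paths is from [13], and splitting a cell after a prescribed number of visits follows [9]. Phase arguments for paging go back to [14], and paging with a price for unserved requests is studied in [15]. Bounding the information in a query by its suboptimality is an idea of [16], and redrawing the instance to spend the budget $V_f$ follows [3].

Section II formulates the problem. Sections III and IV prove the lower and upper bounds for a given schedule. Section V treats variation budgets, and Section VI concludes. The lemmas are proved in the Appendix.

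**Notations:** $\|\cdot\|$ is the Euclidean norm and $[s]_+=\max\{s,0\}$. An interval $I$ has length $|I|$ and interior $I^\circ$. Mutual information in nats is $\mathsf I(\cdot\,;\cdot)$. The constants $c_0,C_0>0$ are absolute. The constants $c,C>0$ depend only on $\alpha_0$ in Assumption 2 and may change from line to line.

## II. Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be convex and compact. The costs $J_t(x,\xi)$ and the schedule $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_T)$ are fixed before play. The noise $\xi$ has a fixed distribution. We use the following normalization.

**Assumption 1.** The diameter of $\mathcal X$ is at most $4$. Each $J_t(\cdot,\xi)$ is convex and differentiable on $\mathcal X$, with $|J_t|\le1$ and $\|\nabla J_t\|\le1$.

**Assumption 2.** All risk levels lie in $[\alpha_0,1]$ for a fixed $\alpha_0\in(0,1/2]$.

As in [1], the variation budgets require
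$$\sum_{t=2}^T\sup_{x\in\mathcal X}\mathbb E|J_t(x,\xi)-J_{t-1}(x,\xi)|\le V_f,\qquad \sum_{t=2}^T|\alpha_t-\alpha_{t-1}|\le V_\alpha .$$

### A. CVaR and memory

The mean of the worst $\alpha$-fraction of the outcomes of $Z$ is [2]
$$\mathrm{CVaR}_\alpha[Z]=\min_{\nu}\Big\{\nu+\tfrac1\alpha\mathbb E[Z-\nu]_+\Big\}.\tag{1}$$
Put $C_t(x)=\mathrm{CVaR}_{\alpha_t}[J_t(x,\xi)]$ and $C_t^*=\min_{\mathcal X}C_t$. The dynamic regret is $\mathrm{DR}(T)=\sum_t(C_t(x_t)-C_t^*)$. After playing $x_t$, the learner observes $(J_t(x_t,\xi_t^i),\nabla J_t(x_t,\xi_t^i))$ for $n$ fresh independent samples $\xi_t^i$. It does not observe the $\xi_t^i$ themselves.

**Definition 1.** A *$B$-bit learner* carries a state $S_t\in\{0,1\}^B$ between rounds, with $S_1$ fixed. The decision $x_t$ is a measurable function of $S_t$, and $S_{t+1}$ is a measurable function of $S_t$ and the feedback. These functions may depend on $t$, $T$, $\mathcal X$, the budgets, the whole schedule, and an independent random string.

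Thus computation within a round and access to the schedule are free. A finite-precision version of Algorithm 1 of [1] uses $\mathcal O(d\log T)$ bits. Define
$$\mathcal R_{B,n}(\boldsymbol\alpha,V_f)=\sup_{\mathcal X}\ \inf_{B\text{-bit learners}}\ \sup_{\text{costs}}\ \mathbb E[\mathrm{DR}(T)],$$
where the suprema respect Assumption 1 and the budget $V_f$.

### B. The paging cost of a schedule

A *grid* $0=a_0<a_1<\dots<a_K=2$ has cells $I_k=(a_{k-1},a_k]$. It is *$\epsilon$-admissible* if
$$\epsilon\sum_{k=1}^K\frac1{|I_k|}\le1.\tag{2}$$
Round $t$ *requests* the cell containing $\alpha_t$.

**Definition 2.** Fix $\epsilon\in(0,n^{-1/2}]$, an $\epsilon$-admissible grid, and a set $F\subseteq\{2,\dots,T\}$ with $|F|\le V_f/\epsilon$. A cache holds at most $M\ge1$ cells. It is initially empty and is emptied on reaching each round of $F$. Before each request, cells may be evicted for free and loaded at price $1/(n\epsilon)$ each. A request for an absent cell costs $\epsilon$.

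The *paging cost* $\Phi_{M,n}(\boldsymbol\alpha,V_f)$ is the supremum, over $\epsilon$, the grid and $F$, of the least total cost of an offline caching policy. We write $\Phi_M(\boldsymbol\alpha)=\Phi_{M,1}(\boldsymbol\alpha,0)$.

The one-cell grid with $\epsilon=(nT)^{-1/2}$ gives
$$\Phi_{M,n}(\boldsymbol\alpha,V_f)\ge\sqrt{T/n}.\tag{3}$$
Smaller values of $\epsilon$ cost at most $\epsilon T\le\sqrt{T/n}$ and can be ignored. By Cauchy–Schwarz, (2) implies $K^2\le2/\epsilon$. We may therefore assume $K^2\le2\sqrt{nT}$.

## III. Lower Bound for Every Schedule

We turn an admissible grid into a convex cost that hides one vector at each grid point. An accurate decision for a cell must correlate with the vectors at its endpoints. In addition, the information in a sample is bounded by the regret paid for it. The second property prevents the learner from exploring other cells for free.

### A. Construction

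Fix $\epsilon$ and an admissible grid, and let $d\ge C_0\ln(2nT)$ with $C_0$ large. Put $m=\lfloor(d-2)/3\rfloor\ge d/4$, and write
$$x=(b,v,u,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2-2m}\times\mathbb R^{2m}.$$
Choose unit vectors $e_0,\dots,e_K\in\mathbb R^{d-2-2m}$ with $|\langle e_j,e_k\rangle|\le1/30$ for $j\ne k$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $(K+1)^2e^{-m/1800}<1$.

Let $\bar a_k$ be the midpoint of $I_k$, and set
$$b_0=v_0=0,\qquad v_k=v_{k-1}+\frac{\epsilon}{|I_k|},\qquad b_k=b_{k-1}+\frac{\epsilon\bar a_k}{|I_k|}.$$
By (2), $v_k\in[0,1]$ and $b_k\in[0,2]$. The decision set is
$$\mathcal X=\mathrm{conv}\{(b_k,v_k,e_k):0\le k\le K\}\times\{y:\|y\|\le1\}.$$
Its diameter is at most $\sqrt{13}$, and $\|x\|^2\le7$ on it.

The hidden parameter $\theta=(\theta_0,\dots,\theta_K)$ consists of unit vectors in $\mathbb R^{2m}$. The vector $\theta_k$ has independent uniform entries $\pm m^{-1/2}$ in the first $m$ coordinates if $k$ is even, and in the last $m$ if $k$ is odd. Its other entries are zero, so consecutive vectors are orthogonal. The $\theta_k$ are independent. With $\sigma=10^{-3}$ and $\rho(s)=[s-2/5]_+^3$, define
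$$\Theta(u)=\sum_k\rho(\langle e_k,u\rangle)\theta_k,\qquad r(x)=y-\Theta(u),$$
$$g_\theta(x)=b+\sigma\epsilon\big(16\|u\|^2+\|r(x)\|^2\big).$$

The noise is $\xi=(W,\zeta)$, with independent components. Here $W$ is uniform on $[0,1]$, and $\zeta=(\zeta_0,\zeta')\in\mathbb R^{1+d}$ equals $\tilde\zeta\,\mathbf 1\{\|\tilde\zeta\|\le2\}$ for $\tilde\zeta\sim N(0,\mathrm{Id}/(d+1))$. Put
$$\kappa=\frac{\alpha_0^2}{200},\qquad \omega(w)=\frac2{\alpha_0}\sin^2\Big(\frac{\pi w}{\alpha_0}\Big)\mathbf 1\{w\le\alpha_0\}.$$
The cost is
$$J_\theta(x,\xi)=\tfrac12-W+\kappa\Big(\omega(W)\big(g_\theta(x)+\zeta_0+\langle\zeta',x\rangle\big)-v\Big).\tag{4}$$

**Lemma 1.** The cost (4) satisfies Assumption 1. For every $x$, its range is an interval on which it has a continuous density with values in $[2/3,2]$. For $\alpha\in[\alpha_0,1]$,
$$\mathrm{CVaR}_\alpha[J_\theta(x,\xi)]=\frac{1-\alpha}2+\frac\kappa\alpha\big(g_\theta(x)-\alpha v\big).\tag{5}$$
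Moreover, $\sup_x\mathbb E|J_\theta(x,\xi)-J_{\theta'}(x,\xi)|\le\epsilon$ for all $\theta,\theta'$.

In particular, the density condition in Assumption 4 of [1] holds.

### B. Regret analysis

Let $\Gamma_t(x)$ be $g_\theta(x)-\alpha_tv$ minus its minimum over $\mathcal X$. Then $0\le\Gamma_t\le4$, and (5) gives $C_t(x)-C_t^*\ge\kappa\Gamma_t(x)$.

**Lemma 2.** For all $x\in\mathcal X$,
$$\Gamma_t(x)\ge\sigma\epsilon\|r(x)\|^2.\tag{6}$$
If $\alpha_t\in I_k$, there are vectors $w_t'(x),w_t''(x)$ of norm at most $1$, not depending on $\theta$, such that
$$\Gamma_t(x)\ge\sigma\epsilon\big(c_1-\langle w_t'(x),\theta_{k-1}\rangle-\langle w_t''(x),\theta_k\rangle\big),\qquad c_1=30^{-6}.\tag{7}$$

In the *Gaussian run*, the feedback is computed with $\tilde\zeta$ in place of $\zeta$, while $\Gamma_t$ is unchanged. The learner's update is extended arbitrarily to all feedback values. Put
$$L=\lceil1/(n\epsilon^2)\rceil\le2/(n\epsilon^2).$$

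**Lemma 3.** Fix the learner's random string and consider the Gaussian run. Let $\mathcal T$ be an interval of rounds, starting at $s$, on which $\theta$ does not change. Let $N$ be the number of rounds of $\mathcal T$ that are among the first $L$ requests in $\mathcal T$ for their cell. Put $c_0=\sigma c_1^2/400$. If $\mathsf I(\theta;S_s)\le c_0dN/L$, then
$$\mathbb E\sum_{t\in\mathcal T}\Gamma_t(x_t)\ge c_0\epsilon N.$$

**Theorem 1.** Let Assumptions 1 and 2 hold, let $d\ge C_0\ln(2nT)$, and let $B\le c_0Md$. For every schedule $\boldsymbol\alpha$ and every $V_f\ge0$,
$$\mathcal R_{B,n}(\boldsymbol\alpha,V_f)\ge c\,\Phi_{M,n}(\boldsymbol\alpha,V_f).$$

*Proof.* Write $\Phi$ for the paging cost. Choose $\epsilon\ge(nT)^{-1/2}$, a grid and $F$ whose optimal caching cost is at least $\Phi/2$. The rounds of $F$ divide the horizon into epochs. Use the cost (4), with an independent $\theta$ in each epoch. By Lemma 1, the function variation is at most $\epsilon|F|\le V_f$.

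Cut each epoch into phases, ending a phase as soon as its count $N$ from Lemma 3 reaches $ML$. Only the last phase of an epoch can have $N<ML$.

Consider the policy that empties the cache at the start of each phase and loads a cell after its $L$th request in that phase. It holds at most $N/L\le M$ cells. Its cost in the phase is at most $\epsilon N+N/(Ln\epsilon)\le2\epsilon N$. Hence
$$\epsilon\sum_{\text{phases}}N\ge\Phi/4.\tag{8}$$

Fix the learner's random string. Lemma 3 applies to every phase with $N=ML$, since $\mathsf I(\theta;S_s)\le B\ln2\le c_0dM$. It also applies to the first phase of each epoch, where $\mathsf I(\theta;S_s)=0$. Any other phase is the last of its epoch and has a smaller count than its predecessor. The phases covered by Lemma 3 therefore carry at least half of the sum in (8). In the Gaussian run,
$$\mathbb E\sum_{t=1}^T\Gamma_t(x_t)\ge c_0\Phi/8.$$

Gaussian concentration gives $\mathbb P(\|\tilde\zeta\|>2)\le e^{-d/2}$. The Gaussian and actual runs thus coincide except with probability $nTe^{-d/2}$, and their expected sums differ by at most $4nT^2e^{-d/2}$. For large $C_0$, this is at most $c_0\Phi/16$ by (3).

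Averaging over the random string gives $\mathbb E[\mathrm{DR}(T)]\ge\kappa c_0\Phi/16$. Some fixed realization of the hidden parameters attains at least this average. ∎

**Remark 1.** The learner may store any function of its observations, including a joint encoding of many cells. Theorem 1 bounds the regret of all such encodings by the cost of storing whole cells, with a constant factor more memory.

## IV. Upper Bound for Every Schedule

This section takes $n=1$. Neither a density condition nor a restriction on $d$ is needed.

### A. Learning on groups of rounds

For $z=(x,\nu)\in\mathcal Z=\mathcal X\times[-1,1]$ and $a\in\mathbb R$, define
$$H_t(z,a)=a\nu+\mathbb E[J_t(x,\xi)-\nu]_+,\qquad \psi_t(a)=\min_{z\in\mathcal Z}H_t(z,a).$$
The function $H_t$ is convex in $z$ and affine in $a$. Hence $\psi_t$ is concave and $1$-Lipschitz, and $\mu_t=-\psi_t''$ is a nonnegative measure of mass at most $2$.

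Fix a $1/T$-net of $\mathcal Z$ with at most $(1+10T)^{d+1}$ points. A net point takes $\mathcal O(d\ln(2T))$ bits. A *group* is a set of rounds that share an iterate $z=(x,\nu)$, initialized at a fixed net point. In each of its rounds, the learner plays $x$, sets $\chi=\mathbf 1\{J_t(x,\xi_t)>\nu\}$, and updates
$$z\leftarrow\mathrm{round}\Big(\mathcal P_{\mathcal Z}\big(z-N^{-1/2}\,(\chi\nabla J_t(x,\xi_t),\ \alpha_t-\chi)\big)\Big).\tag{9}$$
Here $\mathcal P_{\mathcal Z}$ is the projection onto $\mathcal Z$, "round" selects a nearest net point, and $N$ bounds the size of the group.

**Lemma 4.** Let $G$ be a deterministic group of at most $N\le T$ rounds whose risk levels lie in a closed interval $I$. Suppose $G$ lies in a time interval that starts at $s$ and has function variation $V$. Then
$$\alpha_0\,\mathbb E\sum_{t\in G}(C_t(x_t)-C_t^*)\le19\sqrt N+|G|\big(|I|\mu_s(I^\circ)+2V\big).$$

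A *plan* $\pi$ is a partition of the rounds into groups. Its *width* is the largest number of groups $G$ with $\min G\le t\le\max G$, over all $t$. A plan of width $w$ can be run with $\mathcal O(wd\ln(2T))$ bits.

Let $I_G$ be the convex hull of the risk levels of $G$, and put
$$\mathrm{cost}(\pi,\mu)=\sum_{G\in\pi}\Big(\sqrt{|G|}+|G|\,|I_G|\,\mu(I_G^\circ)\Big).$$
For a static cost, Lemma 4 with $N=|G|$ bounds the expected regret of $\pi$ by $19\,\mathrm{cost}(\pi,\mu_1)/\alpha_0$.

### B. Regret analysis

We first build a good plan for a known measure $\mu$, and then remove this knowledge by randomization.

**Lemma 5.** Let $\mu$ be a nonnegative measure of mass at most $2$, and let $0<\epsilon\le1/2$. There is an $\epsilon$-admissible grid such that $|I|\mu(I^\circ)\le4\epsilon$ for every interval $I\subseteq(0,1]$ contained in a cell.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $B\ge CMd\ln^2(2T)$. For every schedule $\boldsymbol\alpha$,
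$$\mathcal R_{B,1}(\boldsymbol\alpha,0)\le C\ln(2T)\,\Phi_M(\boldsymbol\alpha).$$

*Proof.* Write $\Phi=\Phi_M(\boldsymbol\alpha)\ge1$ and $q=\lceil\log_2(2T)\rceil$. Fix $\mu$ of mass at most $2$. For each scale $i=1,\dots,q$, take the grid of Lemma 5 with $\epsilon_i=2^{-i}$, and an optimal caching policy for it. If that policy makes $\lambda_i$ loads and has $\beta_i$ misses, then
$$\lambda_i/\epsilon_i+\epsilon_i\beta_i\le\Phi.\tag{10}$$

Assign each round to the largest $i$ at which its requested cell is in the cache. Rounds assigned to scale $i$ form one group if they are served by the same uninterrupted stay of one cell in that cache. Each unassigned round forms a singleton group. This plan $\pi$ has width at most $qM+1$.

There are at most $\lambda_i$ groups at scale $i$. By Lemma 5 and $\sqrt{|G|}\le1/\epsilon_i+\epsilon_i|G|$, each contributes at most $1/\epsilon_i+5\epsilon_i|G|$ to the cost. A round assigned to $i<q$ is a miss at scale $i+1$. An unassigned round is a miss at scale $1$ and contributes $1=2\epsilon_1$. Using (10) and $\epsilon_qT\le1$,
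$$\mathrm{cost}(\pi,\mu)\le\sum_{i=1}^q\Big(\frac{\lambda_i}{\epsilon_i}+10\epsilon_i\beta_i\Big)+5\epsilon_qT\le15q\Phi.$$

There are finitely many plans of width at most $qM+1$. Their costs are affine in the masses that $\mu$ gives to the distinct risk levels and to the open gaps between them. These masses range over a compact convex set. By the minimax theorem, there is one distribution over these plans whose expected cost is at most $15q\Phi$ for every $\mu$.

The learner draws a plan from this distribution using its random string and runs (9) on each group. Lemma 4 gives the regret bound, and the width gives the memory bound. ∎

**Remark 2.** Theorems 1 and 2 characterize the static-cost regret of each schedule, up to logarithmic factors in both resources. The learner in Theorem 2 uses the whole schedule, and we make no claim about its computational efficiency.

## V. Worst Case under Variation Budgets

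For $\tau\ge1$ and integers $K\ge1$, define
$$A_K(\tau)=\sqrt{\frac K\tau}+\Big(\frac{KV_f}\tau\Big)^{1/3},\qquad Q_K(\tau)=\min\Big\{\Big(\frac{V_\alpha}{K\tau}\Big)^{1/3},\frac1{K^2}\Big\},$$
$$\Psi_M(\tau)=\min_{1\le K\le M}\big(A_K(\tau)+Q_K(\tau)\big).$$
The term $A_K$ is the per-round price of learning and maintaining $K$ iterates. The term $Q_K$ is the price of serving the schedule with only $K$ iterates.

### A. Online algorithm

The following algorithm reads $\alpha_t$ only at the start of round $t$.

> **Algorithm 1: Risk-averse learning with at most $2K$ iterates**
>
> **Require:** integers $K,N\ge1$ with $KN\le T$. Set $R=\min\{1,(KNV_\alpha+1)/T\}$.
>
> 1. When a block starts at round $s$, set $j=\lfloor\alpha_s/R\rfloor$. Divide $[(j-1)R,(j+2)R]$ into $K$ equal closed cells, each with a fresh iterate.
> 2. In round $t$, choose the leftmost current cell containing $\alpha_t$. Play its iterate and update it by (9).
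> 3. After a cell has been used $N$ times, replace it by its two halves, each with a fresh iterate.
> 4. Start a new block after $KN$ rounds, or as soon as $\alpha_t$ falls outside the interval of step 1.

### B. Regret analysis

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $M\ge1$ be an integer.

1. A learner that knows $T,V_f,V_\alpha$, reads the risk levels online, and uses one sample per round and $CMd\ln(2T)$ bits achieves
$$\mathbb E[\mathrm{DR}(T)]\le CT\min\{1,\Psi_M(T)\}$$
for all costs and schedules within the budgets.
2. If $d\ge C_0\ln(2nT)$ and $B\le c_0Md$, there is a schedule of variation at most $V_\alpha$ such that
$$\mathcal R_{B,n}(\boldsymbol\alpha,V_f)\ge cT\min\{n^{-1/2},\Psi_M(nT)\}.$$

*Proof.* *Part 1.* At most $T/(KN)$ blocks of Algorithm 1 end because of their length. Leaving the interval consumes risk-level variation at least $R$, and is impossible if $R=1$. Hence there are at most $3T/(KN)$ blocks.

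A block has at most $K$ splits. It therefore has at most $3K$ cells, of which at most $2K$ are current at any time. The iterates, the counters, the splitting forest and $j$ fit in $\mathcal O(Kd\ln(2T))$ bits.

The cells of a block whose interiors contain a given point form a chain with halving lengths. Their total length is at most $6R/K$, so $\sum_I|I|\mu_s(I^\circ)\le12R/K$. Apply Lemma 4 to the rounds of each cell. If the block has function variation $V$, then $\alpha_0$ times its expected regret is at most
$$57K\sqrt N+12NR/K+2KNV.$$
Summing over blocks gives
$$\mathbb E[\mathrm{DR}(T)]\le C\Big(\frac T{\sqrt N}+KNV_f+\min\Big\{\frac{NV_\alpha}K,\frac T{K^2}\Big\}\Big).\tag{11}$$

Choose $K$ attaining $\Psi_M(T)$. Put $\bar V=KV_f$ if $Q_K(T)=K^{-2}$, and $\bar V=KV_f+V_\alpha/K$ otherwise. If $K>T$ or $\bar V>T$, then $\Psi_M(T)\ge1$ and any fixed decision suffices. Otherwise take
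$$N=\big\lfloor\min\{T/K,(T/\bar V)^{2/3}\}\big\rfloor\ge1.$$
Then $T/\sqrt N+N\bar V\le C(\sqrt{KT}+T^{2/3}\bar V^{1/3})$, so (11) is at most $CT\Psi_M(T)$. Finally, $\mathrm{DR}(T)\le2T$ always holds.

*Part 2.* Evaluate $A_K,Q_K,\Psi_M$ at $nT$. Given $K$ and $0<\epsilon\le\min\{1/(6K^2),n^{-1/2}\}$, put $h=2K\epsilon$. The grid
$$0,\ \tfrac12,\ \tfrac12+h,\ \dots,\ \tfrac12+Kh,\ 2$$
is admissible, because the left side of (2) is at most $3\epsilon+1/2$.

Let the schedule cycle through $\frac12+h,\dots,\frac12+Kh$, holding each level for $L=\lceil1/(n\epsilon^2)\rceil$ rounds. Its variation is zero if $K=1$. In general it is at most $2hT/L\le4KnT\epsilon^3$, which is at most $V_\alpha$ whenever $\epsilon\le Q_K/6$.

Suppose a cell is absent at the start of a cycle and is requested $\ell\le L$ times in that cycle. It then costs at least $\min\{\epsilon\ell,1/(n\epsilon)\}\ge\epsilon\ell/2$ during the cycle. We use this in two ways.

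First, suppose $\epsilon\le A_K/2$, and empty the cache between cycles. The total cost is then at least $\epsilon T/2$. This choice of $F$ is allowed. If $\epsilon\le\sqrt{K/(nT)}$, there is only one cycle. Otherwise $\epsilon^3\le KV_f/(nT)$, and $|F|\le nT\epsilon^2/K\le V_f/\epsilon$.

Second, take $K=2M$ and $F=\emptyset$. At least half of the $K$ requested cells are absent at the start of each cycle, so a complete cycle costs at least $\epsilon KL/4$. If there is a complete cycle, the complete cycles cover at least $T/2$ rounds. If there is none, all cells are absent at the start. In both cases the total cost is at least $\epsilon T/8$.

It remains to choose the parameters.

- If $A_1\ge Q_1$, then $\Psi_M\le2A_1$. Use the first construction with $K=1$ and $\epsilon=\min\{A_1,n^{-1/2}\}/6$.
- If $A_M\le Q_M$, then $\Psi_M\le2Q_M\le8Q_{2M}$. Use the second construction with $\epsilon=\min\{Q_{2M},n^{-1/2}\}/6$.
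- Otherwise some $K<M$ has $A_K<Q_K$ and $A_{K+1}\ge Q_{K+1}$, so $\Psi_M\le2A_{K+1}\le4A_K$. Use the first construction with this $K$ and $\epsilon=\min\{A_K,n^{-1/2}\}/6$.

In each case the paging cost is at least $cT\min\{n^{-1/2},\Psi_M\}$, and Theorem 1 applies. ∎

**Remark 3.** For an integer $\lambda\ge1$, replacing $K$ by $\min\{K,M\}$ shows that $\Psi_M\le\lambda^2\Psi_{\lambda M}$. Suppose $n=1$, $d\ge C_0\ln(2T)$ and $B\ge Cd\ln(2T)$. Theorem 3 then determines the worst-case regret of $B$-bit learners as $T\min\{1,\Psi_{\lceil B/d\rceil}(T)\}$, up to a factor $\mathcal O(\ln^2(2T))$.

In particular, $T\Psi_1(T)$ has order $T^{2/3}(V_\alpha+V_f)^{1/3}$ when $1\le V_\alpha+V_f\le T$. One sample per round thus suffices for the rate of [1], in expectation. No one-sample learner with $d\,\mathrm{polylog}(T)$ bits improves that rate by more than logarithmic factors.

Table I evaluates $T\Psi_M(T)$ for a static cost.

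**Table I: Order of regret for $n=1$, $V_f=0$ and $1\le V_\alpha\le T$**

| Stored iterates $M$ | Regret |
|---|---|
| $M\le(T/V_\alpha)^{1/5}$ | $T^{2/3}(V_\alpha/M)^{1/3}$ |
| $(T/V_\alpha)^{1/5}\le M\le T^{1/5}$ | $T/M^2$ |
| $M\ge T^{1/5}$ | $T^{3/5}$ |

**Remark 4.** The variation $V_\alpha$ can rank two schedules in the wrong order. Take a static cost, $n=1$, an even $K$, $T=36K^{10}$ and $d\ge C_0\ln(2T)$. The cyclic schedule above with $\epsilon=1/(6K^2)$ has variation $\mathcal O(\sqrt T)$. It forces regret $\Omega(T^{4/5})$ on every learner with at most $c_0Kd/2$ bits.

Now reorder the same rounds. For $j=1,\dots,K/2$ in turn, alternate between the $j$th and the $(j+K/2)$th levels until both are exhausted. The variation rises to order $T$. However, the plan with one group per level has width $2$, and Lemma 4 gives regret $\mathcal O(\sqrt{KT})=\mathcal O(T^{11/20})$ with only $\mathcal O(d\log T)$ bits.

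## VI. Conclusion

The regret caused by varying risk levels depends on how many solutions the learner can retain. For a static cost, one sample per round and at least logarithmic dimension, we characterized it for each known schedule by a paging cost, up to logarithmic factors in regret and memory. The corresponding worst-case rate shows that the bound of [1] is essentially optimal for one-sample learners with near-linear memory, and gives the gain from each larger memory budget. We have not determined the sharp tradeoff for growing sample sizes or zeroth-order feedback. A matching bound for each individual schedule when the cost drifts also remains open.

## Appendix

*Proof of Lemma 1.* Write $(b,v,u)=\sum_kp_k(b_k,v_k,e_k)$ with convex weights $p_k$. Then
$$|\langle e_k,u\rangle-p_k|\le1/30.\tag{12}$$
Thus $\langle e_k,u\rangle>2/5$ implies $p_k>1/3$, which holds for at most two indices.

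The function $\rho$ is twice continuously differentiable. On $(-\infty,1]$ it satisfies $\rho\le0.216$, $\rho'\le1.08$ and $\rho''\le3.6$. Consequently, on $\mathcal X$,
$$\|\Theta\|\le1,\quad\|D\Theta\|\le3,\quad\|D^2\Theta[\dot u,\dot u]\|\le8\|\dot u\|^2,$$
$$\|r\|\le2,\qquad\big\|\nabla\|r\|^2\big\|\le7\|r\|.\tag{13}$$
The second derivative of $\|r\|^2$ in a direction $(\dot u,\dot y)$ is
$$2\|\dot y-D\Theta\,\dot u\|^2-2\langle r,D^2\Theta[\dot u,\dot u]\rangle\ge-32\|\dot u\|^2.$$
The term $16\|u\|^2$ compensates for this. Hence $g_\theta$ is convex, and so is $J_\theta(\cdot,\xi)$ because $\omega\ge0$.

We have $0\le g_\theta\le2.02$ and $\|\nabla g_\theta\|\le1.05$. Therefore $g_\theta(x)+\zeta_0+\langle\zeta',x\rangle$ has absolute value at most $8$ and gradient norm at most $4$. Since $\omega\le2/\alpha_0$, Assumption 1 follows.

Fix $x$ and $\zeta$. Since $|\omega'|\le2\pi/\alpha_0^2$, the map $W\mapsto J_\theta$ is continuously differentiable with derivative in $[-3/2,-1/2]$. It equals $\frac12-W-\kappa v$ at $W=0$ and for all $W\ge\alpha_0$. Its range is therefore an interval that does not depend on $\zeta$, and the conditional density on it is continuous with values in $[2/3,2]$. Averaging over $\zeta$ preserves both properties.

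For $\alpha\ge\alpha_0$, the event $\{J_\theta\ge\frac12-\alpha-\kappa v\}$ equals $\{W\le\alpha\}$. Averaging (4) over this event, with $\int\omega=1$ and $\mathbb E\zeta=0$, gives (5).

Finally, $|g_\theta-g_{\theta'}|\le4\sigma\epsilon$ and $\mathbb E\,\omega(W)=1$, which gives the last claim. ∎

*Proof of Lemma 2.* Replacing $y$ by $\Theta(u)$ keeps $x$ feasible and lowers $g_\theta$ by $\sigma\epsilon\|r\|^2$. This proves (6). For (7), we distinguish two cases, neither of which depends on $\theta$.

Suppose first that $(b,v,u)$ has convex weights with $p_{k-1}+p_k\ge14/15$. By (12), only the indices $k-1$ and $k$ contribute to $\Theta(u)$, and one of them has $\langle e_j,u\rangle\ge13/30$. Since $\theta_{k-1}$ and $\theta_k$ are orthogonal, $\|\Theta(u)\|^2\ge30^{-6}$. Hence $\|r\|^2\ge c_1-2\langle y,\Theta(u)\rangle$. By (6), inequality (7) holds with
$$w_t'=2\rho(\langle e_{k-1},u\rangle)y,\qquad w_t''=2\rho(\langle e_k,u\rangle)y.$$

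Otherwise, every choice of weights puts mass more than $1/15$ outside $\{k-1,k\}$. Let $\ell_j=b_j-\alpha_tv_j$. The increment
$$\ell_j-\ell_{j-1}=\epsilon(\bar a_j-\alpha_t)/|I_j|$$
is at least $\epsilon/2$ for $j>k$ and at most $-\epsilon/2$ for $j<k$. With $\ell_*=\min\{\ell_{k-1},\ell_k\}$, we get $\ell_j\ge\ell_*+\epsilon/2$ for all $j\notin\{k-1,k\}$. Therefore
$$g_\theta(x)-\alpha_tv\ge\ell_*+\epsilon/30.$$
The vertex attaining $\ell_*$, with $y=\Theta(u)$, has value $\ell_*+16\sigma\epsilon$. Thus $\Gamma_t(x)\ge\epsilon/60$, and (7) holds with $w_t'=w_t''=0$. ∎

*Proof of Lemma 3.* Put $\Sigma=\epsilon^{-1}\mathbb E\sum_{t\in\mathcal T}\Gamma_t(x_t)$. The feedback from one sample at $x$ is a function of $x$, $W$ and
$$O=\big(g_\theta(x)-\langle\nabla g_\theta(x),x\rangle,\ \nabla g_\theta(x)\big)+\tilde\zeta.$$
Let $Y$ consist of $S_s$ and all the pairs $(W,O)$ during $\mathcal T$. It determines all decisions in $\mathcal T$.

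Compare the law of $O$ with the Gaussian law obtained by deleting the term $\sigma\epsilon\|r\|^2$ from $g_\theta$. This reference law does not depend on $\theta$. By (13) and $\|x\|\le3$, the two means differ in norm by at most $25\sigma\epsilon\|r(x)\|$. By (6), the Kullback–Leibler divergence for the $n$ samples of round $t$ is at most
$$n\,\frac{d+1}2\,625\sigma^2\epsilon^2\|r(x_t)\|^2\le nd\epsilon\,\Gamma_t(x_t).$$
Conditional mutual information is at most the expected divergence from any reference law that depends only on the past. The chain rule therefore gives
$$\mathsf I(\theta;Y)\le\mathsf I(\theta;S_s)+nd\epsilon^2\Sigma\le\frac dL(c_0N+2\Sigma).\tag{14}$$

Sum (7) over the $N$ counted rounds, and use $\Gamma_t\ge0$ for the others. This yields
$$\Sigma\ge\sigma\Big(c_1N-\mathbb E\sum_j\langle Z_j,\theta_j\rangle\Big),\tag{15}$$
where each $Z_j$ is a function of $Y$. Only requests for cells $j$ and $j+1$ contribute to $Z_j$, so $\|Z_j\|\le2L$. Also $\sum_j\|Z_j\|\le2N$, and hence $\sum_j\|Z_j\|^2\le4LN$.

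For fixed $(Z_j)$, the sum $\sum_j\langle Z_j,\theta_j\rangle$ is centered and sub-Gaussian under the prior, with variance proxy $4LN/m\le16LN/d$. The Donsker–Varadhan inequality, used as in [17], gives for all $\lambda>0$
$$\lambda\,\mathbb E\sum_j\langle Z_j,\theta_j\rangle\le\mathsf I(\theta;Y)+\frac{8\lambda^2LN}d.$$
Optimizing over $\lambda$ and substituting (14) into (15), we obtain
$$\Sigma\ge\sigma\Big(c_1N-\sqrt{32N(c_0N+2\Sigma)}\Big).$$
If $\Sigma<c_0N$, the right side is at least $\sigma N(c_1-\sqrt{96c_0})\ge\sigma c_1N/2>c_0N$, a contradiction. ∎

*Proof of Lemma 4.* Let $z_I$ minimize $H_s(\cdot,a)$ for $a$ the midpoint of $I$. The line $a\mapsto H_s(z_I,a)$ touches $\psi_s$ from above at the midpoint. Its slope differs from $\psi_s'$ by at most $\mu_s(I^\circ)$ almost everywhere on $I$. Hence
$$H_s(z_I,a)-\psi_s(a)\le|I|\mu_s(I^\circ)\qquad(a\in I).$$
For $t\in G$, both $|H_t-H_s|$ and $|\psi_t-\psi_s|$ are at most $V$. Therefore
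$$H_t(z_I,\alpha_t)-\psi_t(\alpha_t)\le|I|\mu_s(I^\circ)+2V.\tag{16}$$

The direction $\hat g_t$ in (9) is an unbiased subgradient of $H_t(\cdot,\alpha_t)$ at the current iterate $z_t$, and $\|\hat g_t\|^2\le2$. The diameter of $\mathcal Z$ is at most $5$, so rounding increases the squared distance to $z_I$ by at most $10/T$. Telescoping the squared distances with step $\eta=N^{-1/2}$ gives
$$\sum_{t\in G}\langle\hat g_t,z_t-z_I\rangle\le\frac{25+10N/T}{2\eta}+\eta N\le19\sqrt N.$$
By convexity, the same bound holds for $\mathbb E\sum_{t\in G}\big(H_t(z_t,\alpha_t)-H_t(z_I,\alpha_t)\big)$.

By (1) and $|J_t|\le1$, we have $\alpha_tC_t(x_t)\le H_t(z_t,\alpha_t)$ and $\alpha_tC_t^*=\psi_t(\alpha_t)$. Adding (16) and using $\alpha_t\ge\alpha_0$ completes the proof. ∎

*Proof of Lemma 5.* Start from $a_0=0$. Given $a_{k-1}<1$, let $a_k$ be the largest $a\le1$ such that
$$(a-a_{k-1})\,\mu((a_{k-1},a))\le4\epsilon.$$
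The left side is nondecreasing and left-continuous for $a\ge a_{k-1}$, so this largest value exists. Also $a_k\ge\min\{1,a_{k-1}+2\epsilon\}$, so the procedure reaches $1$. Replace this final endpoint by $2$. The required bound on subintervals of $(0,1]$ holds by construction.

For every cell except the last, letting $a$ decrease to $a_k$ gives $|I_k|\mu(I_k)\ge4\epsilon$. The last cell has length at least $1$. Thus
$$\epsilon\sum_k\frac1{|I_k|}\le\frac{\mu(\mathbb R)}4+\epsilon\le1.\qquad ∎$$
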